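# How Sequential Is Greedy Matroid Intersection?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm for matroid intersection scans the $n$ elements in a given order and keeps each one that preserves independence in all the matroids. Blikstad [ICALP'22] set it aside as inherently sequential, and designed parallel algorithms that may return a different set. We ask how many rounds of poly$(n)$ oracle queries are needed to compute the greedy set itself.

For two matroids, we show that any, possibly randomized, algorithm needs $\tilde\Omega(n^{2/5})$ rounds of rank-queries. The same bound follows for exact weighted matroid intersection with $n$-bit weights, where the best known lower bound was the $\tilde\Omega(n^{1/3})$ of Chakrabarty-Chen-Khanna [FOCS'21]. The exponent $2/5$ is tight on *layered* instances, a class containing our hard instances, for which we give a randomized $\tilde O(n^{2/5})$-round algorithm. On arbitrary pairs of matroids, $O(\sqrt n)$ rounds of rank-queries suffice deterministically. For three matroids, greedy is indeed inherently sequential: it takes $\Theta(n/\log n)$ rounds.

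**Keywords and phrases** Matroid Intersection, Greedy Algorithm, Parallel Algorithms, Lower Bounds

## 1 Introduction

**The greedy set.** Let $\mathcal M_1,\dots,\mathcal M_k$ be matroids on an ordered ground set $V=\{v_1,\dots,v_n\}$. Start from $S=\emptyset$, and for $j=1,\dots,n$ add $v_j$ to $S$ if the result is independent in every matroid. We call the outcome the *greedy set*. It is the lexicographically first maximal common independent set, so it is the solution required whenever the order expresses strict priorities.

**Oracle access and rounds.** An *independence-query* tells whether a set is independent in one of the matroids, and a *rank-query* returns its rank. A parallel algorithm submits its queries in rounds, choosing each batch from the answers to earlier batches. We count only rounds and queries. Unless stated otherwise, a round has poly$(n)$ queries, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

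**Previous work.** For one matroid, Karp-Upfal-Wigderson [11] find a basis in one round of rank-queries or $O(\sqrt n)$ rounds of independence-queries. Khanna-Putterman-Song [12] improved the latter bound using randomization.

For two matroids, Blikstad [1] gave the first sublinear-round algorithms for a maximum common independent set. His warm-up finds *some* maximal one in $O(\sqrt n)$ rounds of rank-queries, after observing that greedy appears "inherently very sequential" [1, Section 3]. That observation is the origin of our question. Blikstad-Tu [2] solve the maximum problem in $O(n^{2/3})$ rounds of rank-queries, and the version with integer weights up to $W$ in $O(n^{2/3}\log(nW))$ rounds. The greedy set is the optimum for the weights $2^{n-j}$, but for these weights their bound exceeds $n$.

The best rank-query lower bound we know of, with or without weights, is the $\Omega((n/\log n)^{1/3})$ of Chakrabarty-Chen-Khanna [5]. An $\Omega(n/\log n)$ bound is known for the more general problem of minimizing a submodular function with exponentially large values [6].

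Greedy *matching* in explicit graphs has been studied through comparator circuits. Mayr-Subramanian [14] evaluate circuits of size $m$ in $\tilde O(\sqrt m)$ parallel time, and Cook-Filmus-Lê [7] prove depth lower bounds for circuits with oracle gates. We know of no earlier bounds for the greedy set of general matroids.

**Our results.** Our main result is a lower bound for two matroids.

▶ **Theorem 1** (Lower bound for two matroids). *Let $q\ge n$. Any algorithm that makes at most $q$ rank-queries per round, and finds the greedy set of two matroids on at most $n$ elements with probability at least $2/3$, needs $\Omega((n/\log q)^{2/5})$ rounds. This holds even for laminar matroids forming a layered instance (Definition 8).*

▶ **Corollary 2.** *Exact weighted matroid intersection with $n$-bit weights needs $\Omega((n/\log n)^{2/5})$ rounds of polynomially many rank-queries, even for randomized algorithms that only output the optimal value.*

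On layered instances we match the exponent.

▶ **Theorem 3** (Layered instances). *There is a randomized algorithm that finds the greedy set of any layered instance, with probability at least $1-1/n$, in $O(n^{2/5}\sqrt{\log n})$ rounds of polynomially many rank-queries.*

For arbitrary instances there is a sharp change between two and three matroids.

▶ **Theorem 4** (Any two matroids). *There is a deterministic algorithm that finds the greedy set of two matroids using either*

- *$O(\sqrt n)$ rounds of polynomially many rank-queries, or*
- *$O(n^{3/4})$ rounds of polynomially many independence-queries.*

▶ **Theorem 5** (Three matroids). *Let $n\le q\le 2^n$. With $q$ queries per round, finding the greedy set of three matroids takes $\Theta(n/\log q)$ rounds. The upper bound is deterministic and uses independence-queries. The lower bound holds for randomized algorithms with rank-queries and success probability $2/3$.*

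▶ Remark 6. We do not determine the exponent for arbitrary pairs of matroids: with rank-queries it lies between $2/5$ and $1/2$. Corollary 2 uses exponentially large weights, and does not improve on [5] for unweighted matroid intersection.

### 1.1 Technical Overview

**Gates.** We cut the order into blocks of size $b$ and hide a set $X_i$ in block $i$. A nested matroid on two consecutive blocks, called a *gate*, forces greedy to take $X_i$ once it has taken $X_{i-1}$. Nested matroids and the round-by-round argument come from [5].

The gate looks like a uniform matroid unless the query is close to $X_{i-1}$. "Close" means closer than $X_i$ is to a certain prefix of its block. So each $X_i$ must be more nearly sorted than its predecessor, by a margin that covers the luck of a guess. The number of blocks we can chain is about $b$ divided by this margin.

**Reducing the margin from $b^{1/2}$ to $b^{1/3}$.** For uniformly random sets, a lucky guess gains about $\sqrt b$. This gives $\sqrt b$ blocks, and the familiar exponent $1/3$. We instead let the density of the hidden set fall linearly along the block. A guess that departs from a prefix in $D$ places then gains about $\sqrt D$ by luck, but loses about $D^2/b$ in expectation. The net gain is only about $b^{1/3}$, so we can chain $b^{2/3}=n^{2/5}$ blocks. This balance is the cube-root phenomenon of statistics [13]. Curvature plays a similar role in the "wall" of Bubeck et al. [3] for convex optimization.

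**The algorithm for layered instances.** Here greedy is a composition of $L$ monotone, size-preserving maps. We run a continuum-like family of fractional inputs through these maps, and blur neighbouring inputs together after each layer. The blur has mean zero, so its effect grows like $\sqrt L$ instead of $L$. It also makes nearby distributions overlap, so that samples drawn around one trajectory reveal the next trajectory in all layers at once. Smoothing and reweighting of samples are known from parallel convex optimization [3, 4], and path-following was used for stable matching in [8].

## 2 Preliminaries

We write $A+x$ and $A-x$ for adding and removing an element, $A\triangle B$ for the symmetric difference, and $[m]=\{1,\dots,m\}$. The set $A_{<e}$ consists of the elements of $A$ that precede $e$. The rank and span (closure) in $\mathcal M_a$ are $\mathrm{rk}_a$ and $\mathrm{span}_a$.

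Induction along the order gives the following.

▶ **Observation 7.** *A common independent set $S$ is the greedy set if and only if every $e\notin S$ is spanned by $S_{<e}$ in at least one of the matroids.*

**One matroid.** The greedy basis of $F\subseteq V$ in $\mathcal M_a$ is $G_a(F)=\{e\in F: e\notin\mathrm{span}_a(F_{<e})\}$. It satisfies
$$\mathrm{span}_a(G_a(F)_{<e})=\mathrm{span}_a(F_{<e}),\qquad G_a(F)\cap F'\subseteq G_a(F')\ \text{ for }F'\subseteq F. \tag{1}$$
It is determined by the ranks of the prefixes of $F$. Hence it takes one round of rank-queries. It also takes $O(\sqrt n)$ rounds of independence-queries, by running the deterministic basis algorithm of [11] on all prefixes in parallel.

▶ **Definition 8** (Layered instance). The order is split into known consecutive blocks $V_0,\dots,V_L$, all of size $b$. There is a matroid $\mathcal N_0$ on $V_0$. For each $i\ge1$ there is a matroid $\mathcal N_i$ on $V_{i-1}\cup V_i$ in which both $V_{i-1}$ and $V_i$ are bases. The matroid $\mathcal M_1$ is the direct sum of the $\mathcal N_i$ with $i$ even, and $\mathcal M_2$ of those with $i$ odd. The block $V_L$ is free in the matroid that does not contain $\mathcal N_L$.

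Such an instance is a chain of linking systems in the sense of Schrijver [15].

## 3 Warm-up: Sublinear Rounds for Two Matroids

We follow the two-stage plan of [1, Algorithm 1] and [14]. The first stage is Fleiner's deferred acceptance algorithm for matroids [9]. The second repairs the remaining conflicts, one per round.

For a set $D$ independent in $\mathcal M_1$, let $S(D)$ be the output of greedy when $D$ is *reserved* in $\mathcal M_1$. That is, $e$ is accepted if and only if $e\notin\mathrm{span}_1(D\cup S_{<e})$ and $e\notin\mathrm{span}_2(S_{<e})$. Our goal is $S(\emptyset)$.

**Algorithm 1** The greedy set of two matroids, with threshold $p$.

1. Let $F=V$.
2. *(Stage 1)* Repeat until $|D|\le p$: set $B\leftarrow G_1(F)$, $S\leftarrow G_2(B)$, $D\leftarrow B\setminus S$ and $F\leftarrow F\setminus D$.
3. *(Stage 2)* While $D\neq\emptyset$: remove one element from $D$, and update $S$ to $S(D)$ by Lemma 10.

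▶ **Lemma 9.** *After each iteration of Stage 1, $S=S(D)$.*

**Proof.** We check that the run defining $S(D)$ agrees with $S$ on each element $e$ in turn. If $e\in S$, it passes both tests, since $D\cup S=B$ is independent in $\mathcal M_1$ and $S$ is independent in $\mathcal M_2$. If $e\in D$, it fails the first test. If $e\in F\setminus B$, it is spanned in $\mathcal M_1$ by $B_{<e}\subseteq D\cup S_{<e}$.

Otherwise $e$ was discarded in an earlier iteration, at which time it lay in $\mathrm{span}_2(S_{<e})$. By (1), each $S$ is contained in the next $B$, so this span never shrinks. ◀

The next lemma is a form of the standard fact that a one-element change travels along a single alternating path.

▶ **Lemma 10.** *Given $S(D)$ and $x\in D$, we can find $S(D-x)$ in one round of $O(n^2)$ independence-queries.*

**Proof.** Call the run for $D$ *old* and the run for $D-x$ *new*. The *state* of a run is the pair of spans against which it tests the next element. After $j$ elements the old state is $(\mathrm{span}_1(P_j),\mathrm{span}_2(S_j))$, where $S_j=S(D)\cap\{v_1,\dots,v_j\}$ and $P_j=D\cup S_j$. We claim that the new state has one of the forms

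(a) $(\mathrm{span}_1(P_j-y),\ \mathrm{span}_2(S_j))$ with $y\in P_j$, or

(b) $(\mathrm{span}_1(P_j),\ \mathrm{span}_2(S_j+y))$ with $y\notin\mathrm{span}_2(S_j)$.

Initially (a) holds with $y=x$. If both runs treat $e=v_{j+1}$ alike, the form persists with the same $y$. Suppose they differ.

In case (a), only the new run accepts, and $e\in\mathrm{span}_1(P_j)\setminus\mathrm{span}_1(P_j-y)$. Then $P_j-y+e$ has the same span as $P_j$, so we reach (b) with $y=e$. In case (b), only the old run accepts, and $e\in\mathrm{span}_2(S_j+y)\setminus\mathrm{span}_2(S_j)$. Then $S_j+e$ has the same span as $S_j+y$, so we reach (a) with $y=e$.

Each possible state consists of spans of known independent sets. In one round we test $v_{j+1}$ against all of them, for all $j$ and $y$. We then follow the new run without further queries. ◀

**Adaptivity.** Stage 1 has at most $n/p+1$ iterations, and Stage 2 takes at most $p$ rounds. Taking $p=\sqrt n$ for rank-queries and $p=n^{3/4}$ for independence-queries proves Theorem 4.

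## 4 Lower Bounds

### 4.1 Gates

▶ **Definition 11** (Gate). Let $U$ and $B$ be disjoint, with $B$ ordered, and let $B[j]$ be the first $j$ elements of $B$. Let $X\subseteq U$ be the *key* and $Y\subseteq B$ the *output*. For $0\le j\le|B|$, put
$$F_j=X\cup B[j],\qquad \kappa_j=|X|+|Y\cap B[j]|.$$
In the *gate* $\mathcal N(X,Y)$, a set $I\subseteq U\cup B$ is independent if $|I|\le|X|+|Y|$ and $|I\cap F_j|\le\kappa_j$ for all $j$.

The constraints are on a chain of sets, so a gate is a laminar matroid. The set $X\cup Y$ is a basis. If the $j$-th element $e$ of $B$ is not in $Y$, then $X\cup Y_{<e}$ has $\kappa_j$ elements, all in $F_j$, and so it spans $e$.

We say that $Q\subseteq U\cup B$ *exposes* the gate if its rank differs from $\min(|Q|,|X|+|Y|)$, the rank in the uniform matroid.

▶ **Lemma 12.** *Suppose $Q$ exposes $\mathcal N(X,Y)$, and let $A=Q\cap U$. Then for some $j$,*
$$|X\setminus A|<|B[j]\setminus Y|\quad\text{and}\quad|A\setminus X|<|Y\setminus B[j]|. \tag{2}$$
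*If moreover $|U|=|B|=b$ and $|X|=|Y|=b/2$, then*
$$|A\triangle X|<\big|B[b-|A|]\triangle Y\big|. \tag{3}$$

**Proof.** Let $I$ be a maximal independent subset of $Q$. Then $|I|<|Q|$ and $|I|<|X|+|Y|$. So every element of $Q\setminus I$ lies in some $F_j$ with $|I\cap F_j|=\kappa_j$. The largest such $F_j$ contains all of $Q\setminus I$, which gives $|I|=\kappa_j+|Q\setminus F_j|$.

From $|I|<|Q|$ we get $\kappa_j<|Q\cap F_j|\le|A\cap X|+j$, which is the first inequality in (2). From $|I|<|X|+|Y|$ we get $|A\setminus X|\le|Q\setminus F_j|<|Y\setminus B[j]|$, which is the second.

For (3), put $\alpha=|X\setminus A|$, $\beta=|A\setminus X|$, $\alpha_i=|B[i]\setminus Y|$ and $\beta_i=|Y\setminus B[i]|$. Then $\alpha-\beta=b/2-|A|$ and $\alpha_i-\beta_i=i-b/2$. Hence for $i=b-|A|$ we have $\alpha_i-\alpha=\beta_i-\beta$. If $j\le i$, then $\alpha<\alpha_j\le\alpha_i$. If $j\ge i$, then $\beta<\beta_j\le\beta_i$. In both cases the common difference is positive, so $\alpha+\beta<\alpha_i+\beta_i$. ◀

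### 4.2 Chaining Gates

Fix $d\in\{1,2\}$. Take consecutive blocks $V_0,\dots,V_L$ of size $b$, and mutually independent random sets $X_i\subseteq V_i$ of size $b/2$. Define the gate
$$\mathcal N_i=\mathcal N(X_{i-d}\cup\dots\cup X_{i-1},\ X_i)\quad\text{on}\quad V_{i-d}\cup\dots\cup V_i,$$
where sets with negative index are empty.

Gates whose indices agree modulo $d+1$ have disjoint ground sets. We take their direct sum and make all other elements free. This gives $d+1$ laminar matroids. By Observation 7, their greedy set is $X_0\cup\dots\cup X_L$.

▶ **Lemma 13.** *Suppose that each fixed set exposes each $\mathcal N_i$ with $i\ge d$ with probability at most $\delta$. Suppose also that each fixed set equals $X_L$ with probability at most $\delta$. Then an algorithm with at most $L/d$ rounds of $q$ rank-queries finds the greedy set with probability at most $(qL^2+1)\delta$.*

**Proof.** Fix the algorithm's random bits. Consider an *idealized run*, in which round $t=1,2,\dots$ is answered as if all gates $\mathcal N_i$ with $i\ge dt$ were uniform of rank $(d+1)b/2$.

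The answers in round $t$ of this run depend only on the $X_i$ with $i<dt$. Hence its queries in round $t$ depend only on the $X_i$ with $i<d(t-1)$. These queries are independent of the gates with index at least $dt$. So each query receives an untrue answer with probability at most $L\delta$. Except with probability $qL^2\delta$, the idealized run therefore coincides with the real one.

The output of the idealized run depends only on $X_0,\dots,X_{L-1}$. It agrees with $X_L$ on $V_L$ with probability at most $\delta$. ◀

In both applications we may assume that $n/\log q$ exceeds a large constant, since at least one round is always needed.

### 4.3 Three Matroids

With three matroids a key can be twice as long as the output, and no margin accumulates.

**Proof of Theorem 5.** Take $d=2$, $h=\lceil20\ln q\rceil$, $b=2h$ and $L=\lfloor n/b\rfloor-1$. Split each block into $h$ consecutive pairs. Let $X_i$ contain one uniformly random element of each pair, independently.

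Every prefix of $V_i$ is within distance $h+1$ of $X_i$. By (2), a set $Q$ can expose $\mathcal N_i$, for $i\ge2$, only if $A=Q\cap(V_{i-2}\cup V_{i-1})$ is within distance $h$ of the key. For fixed $A$, this distance is a sum of $2h$ independent variables in $[0,2]$, each of mean $1$. By Hoeffding's inequality [10], it is at most $h$ with probability at most $e^{-h/4}\le q^{-5}$.

A fixed set equals $X_L$ with probability at most $2^{-h}\le q^{-5}$. By Lemma 13, more than $L/2=\Omega(n/\log q)$ rounds are needed.

For the upper bound, in each round query the current set together with every subset of the next $\lfloor\log_2(q/3)\rfloor$ elements, in all three matroids. ◀

### 4.4 Two Matroids

Now take $d=1$. Let $\lambda=\lceil5\ln q\rceil$, and let $K$ be the largest even integer with $\lambda K^5\le n$. Set
$$w=2\lambda K^2,\qquad b=Kw,\qquad s=3\lambda K,\qquad L=\lfloor K^2/36\rfloor .$$
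Then $(L+1)b\le n$ and $L=\Omega((n/\log q)^{2/5})$. We identify each block with $[b]$.

**A graded random set.** Split $[b]$ into consecutive *windows* $W_1,\dots,W_K$ of size $w$. Let $p_k=1-\frac{2k-1}{2K}$. Independently for each $k$, choose a uniformly random subset of $W_k$ of size $p_kw$, which is an integer. Let $R$ be the union of these subsets, so $|R|=b/2$.

Put $\phi(m)=\mathbb E\,|[m]\triangle R|$. Since $p_k+p_{K+1-k}=1$, we have $\phi(m)=\phi(b-m)$. Also
$$\phi(b/2)=2w\sum_{k\le K/2}\frac{2k-1}{2K}=\frac b4.$$

The key lemma says that no fixed guess is noticeably better than a prefix.

▶ **Lemma 14.** *For any fixed $A\subseteq[b]$ of size $m$, each of the following fails with probability at most $e^{-\lambda}$:*
$$|A\triangle R|\ge\phi(m)-s,\qquad\qquad|[m]\triangle R|\le\phi(m)+s.$$

**Proof.** We have $|A\triangle R|=m+b/2-2|A\cap R|$. With $\mu=\mathbb E\,|[m]\cap R|$, it suffices to show $|A\cap R|\le\mu+s/2$ and $|[m]\cap R|\ge\mu-s/2$.

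Let $a_k=\min(|A\cap W_k|,|W_k\setminus A|)$ and $C=\sum_ka_k$. The variable $H_k=|A\cap R\cap W_k|$ is hypergeometric. Hoeffding's bound for sampling without replacement [10, Theorem 4] gives $\mathbb E\,e^{t(H_k-\mathbb EH_k)}\le e^{t^2a_k/8}$ for all real $t$. Here we apply it to the smaller of $A\cap W_k$ and $W_k\setminus A$, using that $|R\cap W_k|$ is fixed. The windows are independent. So $|A\cap R|$ deviates from its mean by more than $\sqrt{\lambda C/2}$, in a given direction, with probability at most $e^{-\lambda}$.

Choose $k_0$ such that $[m]$ contains all windows before $W_{k_0}$ and misses all windows after it. Let $D=|(A\triangle[m])\setminus W_{k_0}|$, so that $C\le D+w/2$. Write $p(e)$ for the density $p_k$ of the window containing $e$. Since $|A|=m$ and consecutive densities differ by $1/K$,
$$\mathbb E\,|A\cap R|-\mu=\sum_e\big(1_A(e)-1_{[m]}(e)\big)\big(p(e)-p_{k_0}\big)\le-\frac DK .$$
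On the other hand, $\sqrt{xy}\le x+y/4$ gives
$$\sqrt{\lambda C/2}\le\frac{D+w/2}{K}+\frac{\lambda K}{8}=\frac DK+\frac98\lambda K\le\frac DK+\frac s2 .$$
Adding the two bounds proves the first claim. For the second, take $A=[m]$. Then $D=0$, and the deviation bound is at most $s/2$. ◀

**Sorting swaps.** Let $Z\subseteq[b]$ have size $b/2$. A *sorting swap* replaces the last element of $Z$ by the first element missing from $Z$. It does nothing if $Z$ is a prefix.

A swap moves $Z$ towards all prefixes at once. If neither of $Z$ and $[j]$ contains the other, it lowers $|[j]\triangle Z|$ by $2$. Otherwise the containment persists, and the distance stays $|j-b/2|$. So if $Z'$ arises from $Z$ by $u$ swaps, then
$$|[j]\triangle Z'|=\max\big(|[j]\triangle Z|-2u,\ |j-b/2|\big)\quad\text{for all }j. \tag{4}$$

**Proof of Theorem 1.** Let $R_0,\dots,R_L$ be independent copies of $R$. Obtain $X_i$ from $R_i$ by $i\cdot s$ sorting swaps.

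Fix $i\ge1$ and a set $Q$. Let $A=Q\cap V_{i-1}$ and $m=|A|$. Apply Lemma 14 to $A$ and $R_{i-1}$, and to $[b-m]$ and $R_i$. Except with probability $2e^{-\lambda}$, the triangle inequality and (4) give, respectively,
$$|A\triangle X_{i-1}|\ \ge\ \max\big(\phi(m)-s-2(i-1)s,\ |m-b/2|\big),$$
$$|[b-m]\triangle X_i|\ \le\ \max\big(\phi(m)+s-2is,\ |m-b/2|\big).$$
The right-hand sides are equal. By (3), $Q$ does not expose $\mathcal N_i$.

Next, fix a set $A$ of size $b/2$. Except with probability $e^{-\lambda}$, we have $|A\triangle X_L|\ge b/4-s-2Ls\ge b/8$, so $A\ne X_L$. Thus Lemma 13 applies with $\delta=2q^{-5}$, and more than $L$ rounds are needed.

Finally, the instance is layered. For $i\ge1$ the gate $\mathcal N_i$ has rank $b$. Both its blocks are independent, because $\kappa_j\ge b/2$ and $\kappa_j=b/2+|X_i\cap[j]|\ge j$. ◀

**Proof of Corollary 2.** Give $v_j$ the weight $2^{n-j}$. Each element outweighs all later ones together, so the greedy set is the unique optimum. The binary expansion of its weight identifies it. ◀

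## 5 A Matching Algorithm for Layered Instances

### 5.1 Composing Monotone Maps

Consider a layered instance, and let $X_i$ be the part of its greedy set in $V_i$. For $i\ge1$, only $\mathcal N_i$ can reject elements of $V_i$, since $V_i$ is independent in the other matroid. Hence $X_i=\Gamma_i(X_{i-1})$, where
$$\Gamma_i(X)=\{e\in V_i:\ e\notin\mathrm{span}_{\mathcal N_i}(X\cup(V_i)_{<e})\}.$$
The set $\Gamma_i(X)$ shrinks as $X$ grows. Since both blocks are bases of $\mathcal N_i$, it has size $b-|X|$.

Identify each block with $[b]$. Let $Z_i=X_i$ for even $i$, and $Z_i=[b]\setminus X_i$ for odd $i$. Then
$$Z_i=f_i(Z_{i-1}),$$
where $f_i:2^{[b]}\to2^{[b]}$ is monotone and size-preserving. One round of rank-queries finds $Z_0$, and one round evaluates the $f_i$ on polynomially many sets.

Evaluating the layers in turn takes $L$ rounds. There is also a $b$-round method: insert the elements of $Z_0$ one at a time. Each insertion adds exactly one element to every layer, so it suffices to evaluate all one-element extensions in all layers.

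We may therefore assume that $b,L>n^{2/5}$ and that $n$ is large. As $bL\le n$, this implies $L\le b^{3/2}$. We will use $O(b^{1/2}L^{1/4}\sqrt{\log n})$ rounds, which proves Theorem 3 because
$$b^{1/2}L^{1/4}\le n^{1/2}L^{-1/4}\le n^{2/5}.$$

**Fractional inputs.** For $x\in[0,1]^b$, let $P_x$ be the distribution of a set containing each $e$ independently with probability $x_e$. Put $g_i(x)=\mathbb E_{A\sim P_x}1_{f_i(A)}$, and write $\|\cdot\|$ for the $\ell_1$-norm.

Adding one element to $A$ adds one element to $f_i(A)$. Coupling $P_x$ and $P_{x'}$ by common random thresholds shows that $g_i$ is monotone, and that
$$\|g_i(x)\|=\|x\|,\qquad\|g_i(x)-g_i(x')\|\le\|x-x'\|. \tag{5}$$

### 5.2 Smoothed Trajectories

Let $\sigma=\lceil\sqrt b\,\rceil$ and $\rho=1-1/\sigma$. Let $\nu(j)=\rho^{|j|}/(2\sigma-1)$, a probability distribution on $\mathbb Z$. We write $\nu*u$ for convolution.

For each integer *width* $\tau\ge0$, we define functions of a *level* $\theta\in\mathbb Z$. A function is *clamped* if all its coordinates are $0$ for $\theta\le0$ and $1$ for $\theta>\tau$. Let $y^\tau$ be the clamped scalar function with
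$$y^\tau(\theta)=\frac{\theta+\sigma-1}{\tau+2\sigma-1}\qquad(1\le\theta\le\tau).$$
For $y\in[0,1]$, define $\zeta(y)\in[0,1]^b$ by $\zeta(y)_e=\min(1,4y)$ if $e\in Z_0$, and $\zeta(y)_e=\max(0,4y-3)$ otherwise. Thus $\zeta(y)=1_{Z_0}$ for $y\in[\frac14,\frac34]$.

▶ **Definition 15** (Smoothed trajectory). Let $u_0^\tau(\theta)=\zeta(y^\tau(\theta))$. For $i\ge1$, let $x_i^\tau=\nu*u_{i-1}^\tau$, and let $u_i^\tau$ be the clamped function with $u_i^\tau(\theta)=g_i(x_i^\tau(\theta))$ for $1\le\theta\le\tau$.

At width $0$ the trajectory is known without any queries. At a large width it reveals the answer.

▶ **Lemma 16.** *Let $T$ be the least even integer that is at least $8\sigma\sqrt L\ln(16b)$. Then $\|u_i^T(T/2)-1_{Z_i}\|\le1/4$ for all $i\le L$.*

**Proof.** Let $\epsilon_i(\theta)=\|u_i^T(\theta)-1_{Z_i}\|\le b$. For $|\theta-T/2|<T/4$ we have $y^T(\theta)\in[\frac14,\frac34]$, so $\epsilon_0(\theta)=0$. By (5) and convexity, $\epsilon_i\le\nu*\epsilon_{i-1}$ on $[1,T]$.

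Put $\eta=1/(2\sigma\sqrt L)$. Summing geometric series,
$$\psi:=\sum_j\nu(j)e^{\eta j}=\frac1{1-2\rho\sigma^2(\cosh\eta-1)}\le\frac1{1-1/(2L)},$$
so $1\le\psi^L\le2$. We claim that
$$\epsilon_i(\theta)\le b\,\psi^i\,\frac{\cosh(\eta(\theta-T/2))}{\cosh(\eta T/4)}.$$
This is trivial for $|\theta-T/2|\ge T/4$, and follows by induction on $i$ for the other levels. At $\theta=T/2$ it gives $\epsilon_i\le4be^{-\eta T/4}\le1/4$. ◀

Next we show that increasing the width moves the trajectory only a little.

▶ **Lemma 17.** *For all $i\ge1$, $\tau\ge0$ and $\theta\in\mathbb Z$, with vector inequalities read coordinatewise:*

(a) $x_i^\tau(\theta-1)\le x_i^{\tau+1}(\theta)\le x_i^\tau(\theta)$.

(b) $x_i^\tau(\theta-1)\ge\rho\,x_i^\tau(\theta)$ *and* $\mathbf 1-x_i^\tau(\theta)\ge\rho\,(\mathbf 1-x_i^\tau(\theta-1))$.

(c) $\|x_i^\tau(\theta)\|-\|x_i^\tau(\theta-1)\|\le4b/(\tau+\sigma)$.

**Proof.** (a) We prove the same inequalities for $y$ and for each $u_i$. For clamped functions, the right inequality is trivial unless $1\le\theta\le\tau$, and the left one is trivial unless $2\le\theta\le\tau+1$. In these ranges both sides are given by their formulas. For $y$, the inequalities are then immediate. They pass to all layers because $\zeta$, convolution and the $g_i$ are monotone.

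(b) This follows from $\nu(j\pm1)\ge\rho\,\nu(j)$.

(c) Drop the superscript $\tau$. Let $\Lambda=\tau+2\sigma-1$ and $\ell(\theta)=(\theta+\sigma-1)/\Lambda$. We have $\sum_{k\ge0}\rho^k(k-\sigma+1)=0$. So replacing the two tails of $\ell$ by $0$ and $1$ does not change its convolution with $\nu$ on $[0,\tau+1]$. That is, $\nu*y=\ell$ on this interval.

To the left of the interval, $\nu*y$ decays geometrically with ratio $\rho$ from the value $(\sigma-1)/\Lambda$. The same holds for $1-\nu*y$ on the right. Hence every increment of $\nu*y$ is at most $1/\Lambda$.

Let $h_i(\theta)=4b\,y(\theta)-\|u_i(\theta)\|$. It equals $0$ for $\theta\le0$ and $3b$ for $\theta>\tau$. We claim that it is nondecreasing. For $i=0$ this holds because $\|\zeta(y)\|$ is $4b$-Lipschitz in $y$. If $h_{i-1}$ is nondecreasing, then so is $\nu*h_{i-1}$, with values in $[0,3b]$. By (5) and $\nu*y=y$, this function equals $h_i$ on $[1,\tau]$, which proves the claim.

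Thus $4b\,(\nu*y)-\|x_i\|=\nu*h_{i-1}$ is nondecreasing. So the increments of $\|x_i\|$ are at most $4b/\Lambda\le4b/(\tau+\sigma)$. ◀

▶ **Lemma 18.** *Let $1\le j\le\sigma$ and $j^2\le1+\tau/\sigma$. Put $x=x_i^\tau(\theta)$ and $x'=x_i^{\tau+j}(\theta)$. Then*
$$\sum_e\frac{(x_e-x'_e)^2}{\min(x_e,1-x_e)}\le12.$$

**Proof.** By Lemma 17(a), $x_i^\tau(\theta-j)\le x'\le x$. By (b), $x_e-x'_e$ is at most both $(1-\rho^j)x_e$ and $(\rho^{-j}-1)(1-x_e)$. Since $\rho^{-\sigma}\le4$ and $j\le\sigma$, it is at most $(3j/\sigma)\min(x_e,1-x_e)$. By (c), $\sum_e(x_e-x'_e)\le4bj/(\tau+\sigma)$. The sum is therefore at most
$$\frac{12\,bj^2}{\sigma(\tau+\sigma)}\le\frac{12\,b}{\sigma^2}\le12.\qquad ◀$$

### 5.3 Widening in One Round

Let $\gamma=1/(4b)$. *Good estimates* for width $\tau$ are clamped functions $\hat u_i^\tau:\mathbb Z\to[0,1]^b$ with $\|\hat u_i^\tau(\theta)-u_i^\tau(\theta)\|\le\gamma$ for all $i$ and $\theta$. Let $N$ be a sufficiently large polynomial in $n$.

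**Algorithm 2** From width $\tau$ to width $\tau+j$.

1. In parallel, for all $1\le i\le L$ and $1\le\theta\le\tau+j$:
   - Let $p$ be $(\nu*\hat u_{i-1}^\tau)(\theta)$, with each coordinate truncated to $[\gamma,1-\gamma]$.
   - Draw fresh independent samples $A_1,\dots,A_N\sim P_p$, and evaluate $f_i$ on them.
2. Set $\hat u_0^{\tau+j}=u_0^{\tau+j}$.
3. For $i=1,\dots,L$ in turn and all $1\le\theta\le\tau+j$, making no further queries:
   - Let $z=(\nu*\hat u_{i-1}^{\tau+j})(\theta)$.
   - Using the samples for $(i,\theta)$, let $\hat u_i^{\tau+j}(\theta)$ be the truncation to $[0,1]^b$ of
$$\frac1N\sum_{k=1}^N\frac{P_z(A_k)}{P_p(A_k)}\,1_{f_i(A_k)}. \tag{6}$$

▶ **Lemma 19.** *Let $j$ be as in Lemma 18, with $\tau+j\le T$. Given good estimates for width $\tau$, Algorithm 2 finds good estimates for width $\tau+j$ in one round, with probability at least $1-1/(nT)$.*

**Proof.** We show by induction on $i$ that layer $i$ has error at most $i\gamma/L$ at every level. Condition on the samples of the earlier layers, and assume the claim for layer $i-1$. Fix $\theta$, and let $x,x'$ be as in Lemma 18.

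Now $z$ is fixed, and $\|z-x'\|\le(i-1)\gamma/L$. Also $|p_e-x_e|\le2\gamma$. Together with $p_e\in[\gamma,1-\gamma]$, this gives
$$\min(p_e,1-p_e)\ge\max\big(\gamma,\tfrac13\min(x_e,1-x_e)\big),\qquad|z_e-p_e|\le|x_e-x'_e|+3\gamma .$$
By Lemma 18,
$$\sum_e\frac{(z_e-p_e)^2}{p_e(1-p_e)}\le12\sum_e\frac{(x_e-x'_e)^2}{\min(x_e,1-x_e)}+36\,b\gamma=O(1).$$
The weights in (6) therefore have second moment
$$\prod_e\Big(1+\frac{(z_e-p_e)^2}{p_e(1-p_e)}\Big)=O(1).$$

So (6) is an unbiased estimate of $g_i(z)$, with variance $O(1/N)$ in each coordinate. By Markov's inequality, its $\ell_1$-error exceeds $\gamma/L$ with probability $O(b^2L/\sqrt N)$. Truncation does not increase this error, and $\|g_i(z)-g_i(x')\|\le(i-1)\gamma/L$ by (5). This gives the claim for layer $i$. A union bound over the at most $LT$ pairs $(i,\theta)$ finishes the proof. ◀

### 5.4 Combining the Steps

Start at $\tau=0$. Apply Algorithm 2 with $j=\min(\lfloor\sqrt{1+\tau/\sigma}\rfloor,\,T-\tau)$ until $\tau=T$. Then round the coordinates of each $\hat u_i^T(T/2)$ to the nearest integer.

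**Correctness.** We have $1+T/\sigma=O(\sqrt L\log n)\le b$, since $L\le b^{3/2}$ and $n$ is large. So $j\le\sigma$, and Lemma 19 applies in every step. There are at most $T$ steps, so all estimates are good with probability at least $1-1/n$. By Lemma 16 the final error is at most $1/4+\gamma<1/2$, and rounding returns $Z_i$.

**Rounds of adaptivity.** Every step but the last has $j\ge\frac12\sqrt{(\tau+\sigma)/\sigma}$. It therefore increases $\sqrt{\tau+\sigma}$ by $\Omega(1/\sqrt\sigma)$. The number of rounds is
$$O(\sqrt{\sigma T})=O\big(b^{1/2}L^{1/4}\sqrt{\log n}\big),$$
as required in Section 5.1. This proves Theorem 3.

## References

1. Joakim Blikstad. Sublinear-round parallel matroid intersection. In *ICALP*, pages 25:1–25:17, 2022.
2. Joakim Blikstad and Ta-Wei Tu. Efficient matroid intersection via a batch-update auction algorithm. In *SOSA*, 2025. arXiv:2410.14901.
3. Sébastien Bubeck, Qijia Jiang, Yin Tat Lee, Yuanzhi Li, and Aaron Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.
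4. Yair Carmon, Arun Jambulapati, Yujia Jin, Yin Tat Lee, Daogao Liu, Aaron Sidford, and Kevin Tian. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.
5. Deeparnab Chakrabarty, Yu Chen, and Sanjeev Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. In *FOCS*, 2021. arXiv:2111.07474.
6. Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022.
7. Stephen A. Cook, Yuval Filmus, and Dai Tri Man Lê. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory*, 6(4), 2014.
8. Tomás Feder, Nimrod Megiddo, and Serge A. Plotkin. A sublinear parallel algorithm for stable matching. *Theor. Comput. Sci.*, 233:297–308, 2000.
9. Tamás Fleiner. A fixed-point approach to stable matchings and some applications. *Math. Oper. Res.*, 28(1):103–126, 2003.
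10. Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
11. Richard M. Karp, Eli Upfal, and Avi Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 36(2):225–253, 1988.
12. Sanjeev Khanna, Aaron Putterman, and Junkai Song. On the parallel complexity of finding a matroid basis. In *FOCS*, 2025.
13. Jeankyung Kim and David Pollard. Cube root asymptotics. *Ann. Statist.*, 18(1):191–219, 1990.
14. Ernst W. Mayr and Ashok Subramanian. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.*, 44(2):302–323, 1992.
15. Alexander Schrijver. Matroids and linking systems. *J. Combin. Theory Ser. B*, 26(3):349–369, 1979.
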